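# Nearly Matching Subexponential Bounds for Exact BOXSTEP on Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the boxes used by the BOXSTEP method, with exact local solutions, on a linear program with $m$ inequalities and a bounded region for the boxed variables. If $\lambda\le 1$ is the ratio of box size to the diameter of that region, the count is at most $(m/\lambda)^{O(\sqrt m)}$, whatever the coefficients. We construct programs with $\lambda\ge 1/m$, and with exponentially long coefficients, on which the count is $2^{\Omega(\sqrt m)}$. For $\lambda\ge1/m$ the worst case is therefore $\exp(m^{1/2+o(1)})$.

**Contents**

1. Introduction
2. The BOXSTEP method on linear programs
3. Upper bound: counting level sets
4. Construction: many cuts from few constraints
5. Application: a hard problem in Benders form
6. Application: explicit programs and other box sizes
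7. Conclusion

## 1. Introduction

This paper asks how many boxes the BOXSTEP method of Hogan, Marsten and Blankenship [8] can use on a linear program. To maximize a concave function $v$ over a compact convex set $Y$, the method maximizes $v$ over the part of $Y$ in a box, moves the center of the box to the solution, and repeats. The theorem in [8] shows that this process is finite even when the stopping tolerance is zero. Its proof is a compactness argument, which gives a count exponential in the dimension of $Y$.

The applications in [8] are all linear programs, so it is natural to ask for a count in terms of the number $m$ of inequalities. Let $\lambda$ be the ratio of the box size to the diameter of $Y$. A tiny box is slow for trivial reasons, so suppose that $\lambda\ge 1/m$. One might hope for polynomially many boxes, or expect $2^{\Omega(m)}$ as for simplex pivots. Neither is correct. With exact local solutions and zero tolerance, the worst-case number of boxes lies between

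$$2^{\Omega(\sqrt m)}\qquad\text{and}\qquad 2^{O(\sqrt m\,\log m)}.$$

The upper bound does not depend on the coefficients. The lower bound needs exponentially long coefficients. It holds for every way of breaking ties, with or without the line search proposed in [8].

The upper bound comes from a property of linear programs that does not involve boxes. The level sets of a linear program can pass through only $(m/\lambda)^{O(\sqrt m)}$ shapes that differ by a fraction $\lambda$ of the diameter. The square root arises as follows. The constraints can be arranged in layers according to how closely they are coupled to $y$. If every layer has more than $\sqrt m$ members, there are fewer than $\sqrt m$ layers. If some layer is smaller, everything behind it acts on $y$ through a space of dimension $\sqrt m$. The lower bound is a program with about $\sqrt m$ layers of about $\sqrt m$ constraints each.

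Exact optimization over a moving ball has been studied recently as the ball-proximal method. For the Euclidean ball, Carmon et al. [4] give a linear rate, and Gruntkowska et al. [5] prove termination within $\lceil\lambda^{-2}\rceil$ steps. Richtárik and Li [9] show that this order is sharp, and give a bound linear in $1/\lambda$ in fixed dimension. For other norms, Gruntkowska and Richtárik [6] prove a linear rate and observe that the distance to the optimum can increase. These works give no bound in terms of $m$. Our example shows that the polynomial bound for the ball fails for the box, even on linear programs.

Our tools come from the study of interior point methods. Allamigeon, Benchimol, Gaubert and Joswig [1] used layered inequalities with doubly exponential coefficients to make a central path turn exponentially often; see also [3]. Section 4 borrows this device. In their examples the turns occur at rapidly shrinking scales, whereas we must force every move to have the full size of the box. Section 3 scales each variable by its maximum over a level set. This is the max central path of Allamigeon et al. [2]. Our separation of cheaply lifted directions from the others also follows [2], which builds on Vavasis and Ye [10]. The iteration counts for interior point methods in [1, 2, 3] are exponential in the worst case. To our knowledge the subexponential count of level sets is new.

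Section 2 fixes the setting and Section 3 proves the upper bound. Section 4 builds a small subproblem that presents exponentially many cuts in order, and Section 5 chooses the cuts. Section 6 draws consequences, and Section 7 lists what remains open.

## 2. The BOXSTEP method on linear programs

We consider

$$(P)\qquad \max_{y\in Y} v(y),$$

where $Y\subset\mathbb R^n$ is compact with Euclidean diameter $\delta>0$. Write $v^*$ for the optimal value and $|\cdot|$ for the Euclidean norm.

We say that $(P)$ has **size $m$** if there are a linear function $c$ and a polyhedron $Z$, defined by at most $m$ inequalities and any number of equations, such that $Y$ is the projection of $Z$ and

$$(SP_y)\qquad v(y)=\max\{c(y,z):(y,z)\in Z\}<\infty\quad\text{for } y\in Y .$$

This is the form produced by Benders decomposition. It includes explicit linear programs, where $z$ is absent. By duality it also includes the Lagrangean of Dantzig-Wolfe decomposition over a polytope of prices on which it is finite.

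Given $y^1\in Y$ and a box size $\beta>0$, the exact method is as follows.

**Step 1:** Set $t=1$.

**Step 2:** Let $y^{t+1}$ maximize $v(y)$ subject to $y\in Y$ and $\|y-y^t\|_\infty\le\beta$.

**Step 3:** Stop if $v(y^{t+1})\le v(y^t)$. Otherwise increase $t$ by one and return to Step 2.

The **number of boxes** is the number of executions of Step 2. In the version with **line search**, $y^{t+1}$ is replaced by a best point of $Y$ of the form $y^t+\theta(y^{t+1}-y^t)$ with $\theta\ge1$. As in [8], put $\lambda=\min\{\beta/\delta,1\}$.

By concavity, each box multiplies the gap $v^*-v(y^t)$ by at most $1-\lambda$. For rational data of length $L$, Hoffman's error bound [7] then gives a number of boxes polynomial in $L$ and $1/\lambda$. Our question is what can be said independently of $L$. A superpolynomial example with $\lambda\ge1/m$ must have superpolynomially long data.

## 3. Upper bound: counting level sets

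For $0<\lambda\le1$, call $y^1,\dots,y^T\in Y$ a **$\lambda$-chain** if $v(y^1)<\dots<v(y^T)<v^*$ and, for each $t<T$,

$$y\in Y,\quad v(y)\ge v(y^{t+1})\quad\Longrightarrow\quad |y-y^t|\ge\lambda\delta .$$

Nested level sets whose successive Hausdorff distances are at least $\lambda\delta$ give rise to such a chain.

**Theorem 1.** *If $(P)$ has size $m$, every $\lambda$-chain has at most $(24m/\lambda)^{30\sqrt m}$ points.*

We first put the problem in a standard form.

**Bounded slacks.** The nonempty sets $Z\cap\{c\ge\text{const}\}$ share one recession cone. Along each direction in this cone, $y$ and $c$ are constant. Choose a direction $\zeta$ in the cone that increases a maximal set of slacks, and delete the corresponding inequalities. This changes neither $Y$ nor $v$, since adding a large multiple of $\zeta$ restores them.

The remaining slacks are bounded on each level set. Indeed, a recession direction that increased one of them, added to a large multiple of $\zeta$, would contradict maximality. Finally, treat inequalities whose slack is identically zero as equations.

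**Coordinates.** A direction that preserves the equations and all slacks preserves $y$, because $Y$ is bounded. Hence $\dim Y\le m$. Take orthonormal coordinates on the affine hull of $Y$, with origin at an optimal point $y^*$. To each point of $Z$ assign the vector $x$ consisting of

- the gap $x_0=v^*-c(y,z)$;
- the coordinates of $y$, each increased by $\delta$, indexed by a set $V$;
- the slacks.

There are $N\le 2m+1$ coordinates. The image of $Z$ is $X=A\cap\mathbb R^N_+$ for an affine subspace $A$. Let $W$ be the linear space parallel to $A$. For $g>0$ put

$$X_g=\{x\in X:x_0\le g\},\qquad r_i(g)=\max_{x\in X_g}x_i .$$

Each $r_i$ is finite and nondecreasing. It is positive, as one sees by mixing any point having $x_i>0$ with an optimal point. For $i\in V$ we have $\delta\le r_i(g)\le2\delta$.

Fix a $\lambda$-chain. Put $g_t=v^*-v(y^t)$, and choose $x^t\in X$ over $y^t$ with $x^t_0=g_t$. Then $g_1>\dots>g_T>0$ and $r_0(g_t)=g_t$.

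The first lemma repairs small violations.

**Lemma 1.** *Let $0<\alpha\le1/(2N)$ and $g>0$. Suppose that $x\in A$, that $x_0\le(1+\alpha)g$, and that $x_i\ge-\alpha r_i(g)$ for all $i$. Then there is $p\in X_g$ such that $(1-2N\alpha)x+2N\alpha p\in X_g$.*

**Proof:** Average $N$ points of $X_g$ that attain the values $r_i(g)$. Let $p$ be the midpoint of this average and an optimal point. Then $p_i\ge r_i(g)/(2N)$ and $p_0\le g/2$. Coordinate $i$ of the stated combination is at least $-\alpha r_i(g)+\alpha r_i(g)=0$. Its gap is at most $(1+\alpha-2N\alpha)g+N\alpha g\le g$. Q.E.D.

Call a set $S$ of coordinates **stable** on an interval $J\subseteq\{1,\dots,T\}$ if $V\subseteq S$, $0\notin S$, and

$$r_i(g_s)\le2r_i(g_t)\qquad\text{for all } i\in S \text{ and } s,t\in J .$$

The set $V$ is stable on every interval. Put

$$\eta=\Big(\frac{\lambda}{16N^{3/2}}\Big)^4 .$$

**Lemma 2.** *Let $S$ be stable on $J$ and let $k\ge1$ be an integer. Then $J$ can be divided into at most $5N/\eta$ intervals, each of which either has at most $(5/\sqrt\eta)^k$ members or has a stable set with at least $|S|+k$ coordinates.*

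**Proof:** Let $t_J$ be the last index of $J$. For $t\in J$, let $D_t$ be the diagonal matrix with entries $1/r_i(g_{t_J})$ for $i\in S$ and $1/r_i(g_t)$ for $i\notin S$. The entries on $S$ are fixed, and the others are nondecreasing in $t$.

Let $\Pi_t$ be the orthogonal projection onto $D_tW$, and let $\Sigma_t$ be its principal submatrix on $S$. We extend vectors of $\mathbb R^S$ by zeros. For $u\in\mathbb R^S$ and $w=\Pi_tu$,

$$w_S=\Sigma_tu,\qquad |w|^2=\langle u,\Sigma_tu\rangle,\qquad |w_{S^c}|^2=\langle\Sigma_tu,(I-\Sigma_t)u\rangle. \tag{3.1}$$

Also

$$\langle u,\Sigma_tu\rangle=\max_{\xi\in W}\big\{2\langle u,D_t\xi\rangle-|D_t\xi|^2\big\}. \tag{3.2}$$

The first term in the braces does not depend on $t$. Hence $\Sigma_t$ is nonincreasing in the semidefinite order, and $0\preceq\Sigma_t\preceq I$.

Divide $J$ according to the value of $\lfloor4\operatorname{tr}\Sigma_t/\eta\rfloor$. This gives at most $5N/\eta$ intervals. Consider one of them, $[s,t]$. On it,

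$$0\preceq\Sigma_s-\Sigma_\tau\preceq\tfrac{\eta}{4}I\qquad(s\le\tau\le t). \tag{3.3}$$

Let

$$U=\{i\notin S:\ r_i(g_s)\le2r_i(g_t)\}.$$

If $|U|>k$, then $S\cup(U\setminus\{0\})$ is the required stable set. Assume from now on that $|U|\le k$.

*(a) Few eigenvalues are intermediate.* Let $E$ be spanned by the eigenvectors of $\Sigma_s$ with eigenvalues in $[\eta,1-\eta]$. We claim that $\dim E\le k$.

Otherwise there is a unit vector $u\in E$ for which $w=\Pi_su$ vanishes on $U$. Let $C$ be the complement of $S\cup U$. By (3.1), $|w_C|^2\ge\eta(1-\eta)\ge\eta/2$.

For $\xi\in W$ put $w'=D_s\xi$. The entries of $D_t$ on $C$ are at least twice those of $D_s$, so $|D_t\xi|^2\ge|w'|^2+3|w'_C|^2$. Since $\langle u,w'\rangle=\langle w,w'\rangle$,

$$2\langle u,D_t\xi\rangle-|D_t\xi|^2\le|w|^2-|w'-w|^2-3|w'_C|^2\le|w|^2-\tfrac34|w_C|^2 .$$

The last step uses $|a-b|^2+3|a|^2\ge\frac34|b|^2$. By (3.1) and (3.2), $\langle u,(\Sigma_s-\Sigma_t)u\rangle\ge3\eta/8$. This contradicts (3.3).

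*(b) Two points nearly agree on $E$.* Suppose that $[s,t]$ has more than $(5/\sqrt\eta)^k$ members. The coordinates of each $D_sx^\tau$, for $\tau\in[s,t]$, lie in $[0,2]$. The projections of these vectors onto $E$ therefore lie in a ball of radius $2\sqrt N$. By comparing volumes, two of them, with indices $\tau<\tau'$, are within $\sqrt{N\eta}$ of each other.

Put $w^0=D_s(x^\tau-x^{\tau'})$ and $u=w^0_S$. Then $w^0\in D_sW$ and $|u|\le|w^0|\le2\sqrt N$. Write $u=u_-+u_E+u_+$ according to whether the eigenvalues of $\Sigma_s$ are below $\eta$, intermediate, or above $1-\eta$. We have $|u_E|\le\sqrt{N\eta}$. Moreover

$$|u_-|^2=\langle u_-,w^0\rangle=\langle\Pi_su_-,w^0\rangle\le\sqrt\eta\,|u_-|\cdot2\sqrt N,$$

so $|u_-|\le2\sqrt{N\eta}$. Using (3.3),

$$|(I-\Sigma_{\tau'})u|\le|u_-|+|u_E|+\eta|u|+\tfrac\eta4|u|\le4\sqrt{N\eta}. \tag{3.4}$$

*(c) The later level set comes close to $y^\tau$.* Let $w=\Pi_{\tau'}u$ and

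$$\alpha=3\sqrt N\,\eta^{1/4}=\frac{3\lambda}{16N}.$$

By (3.1) and (3.4), $|w_S-u|\le4\sqrt{N\eta}\le\alpha$ and $|w_{S^c}|^2\le8N\sqrt\eta\le\alpha^2$. The point $x=x^{\tau'}+D_{\tau'}^{-1}w$ lies in $A$ and satisfies

$$|x_i-x^\tau_i|\le\alpha r_i(g_{\tau'})\quad(i\in S),\qquad |x_i-x^{\tau'}_i|\le\alpha r_i(g_{\tau'})\quad(i\notin S).$$

Since $r_i\le2\delta$ on $V$, it also satisfies $|x_V-x^\tau_V|\le2\delta\alpha$.

The gap coordinate is outside $S$, so $x_0\le(1+\alpha)g_{\tau'}$. Thus Lemma 1 applies with $g=g_{\tau'}$. It gives $x'\in X_{g_{\tau'}}$ with

$$|x'_V-x^\tau_V|\le2\delta\alpha+2N\alpha\delta\le4N\alpha\delta<\lambda\delta .$$

The corresponding point $y'\in Y$ has $v(y')\ge v(y^{\tau'})\ge v(y^{\tau+1})$. This contradicts the definition of a chain. Q.E.D.

**Proof of Theorem 1:** Take $k=\lceil\sqrt N\rceil$. Apply Lemma 2 to $J=\{1,\dots,T\}$ and $S=V$. Apply it again to each resulting interval that has an enlarged stable set, and continue in this way. A stable set has fewer than $N\le k^2$ members, so the recursion has depth at most $k$. Hence

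$$T\le(5N/\eta)^k(5/\sqrt\eta)^k=\big(25\cdot2^{24}N^{10}/\lambda^6\big)^k\le(8N/\lambda)^{10k}.$$

Finally $N\le3m$ and $k\le3\sqrt m$. Q.E.D.

**Theorem 2.** *On a problem of size $m$, exact BOXSTEP uses at most $(24m/\lambda)^{31\sqrt m}$ boxes. This holds for every starting point and every choice of local solutions, with or without line search.*

**Proof:** Suppose that at least $B$ boxes are used. Then $v(y^1)<\dots<v(y^B)$, so $y^1,\dots,y^{B-1}$ are not optimal. If $t+2\le B-1$, any $y\in Y$ with $v(y)\ge v(y^{t+2})$ is strictly better than $y^{t+1}$. It therefore lies outside the box at $y^t$, and $|y-y^t|>\beta\ge\lambda\delta$. So the points of odd index among $y^1,\dots,y^{B-1}$ form a $\lambda$-chain. Theorem 1 gives $B\le1+2(24m/\lambda)^{30\sqrt m}$. Q.E.D.

The proof uses only that $y^{t+1}$ is at least as good as every point of $Y$ within Euclidean distance $\beta$ of $y^t$. It therefore also covers boxes of changing shape whose half-widths are all at least $\beta$.

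## 4. Construction: many cuts from few constraints

For the lower bound we want $v$ to behave like a long list of cuts, each much more important than the next. Listing the cuts would take too many inequalities. We generate them as products of nonnegative matrices, and let the size of the objective select the product.

Let $Y$ be a polytope. Suppose that we are given

- an affine map $w_\emptyset$ from $Y$ to $\mathbb R^\nu$;
- nonnegative $\nu\times\nu$ matrices $G_{j0}$ and $G_{j1}$, for $j=1,\dots,h$;
- nonnegative row vectors $f_1,\dots,f_Q$.

For a binary word $\pi$ of length $j-1$, define $w_{\pi0}=G_{j0}w_\pi$ and $w_{\pi1}=G_{j1}w_\pi$. For $b\in\{0,1\}^h$ and $1\le k\le Q$, define the cut

$$L_{b,k}(y)=f_kw_b(y).$$

Say that $y\in Y$ is **at stage $(b,k)$** if

- **(A)** $w_{b_1\cdots b_{j-1}0}(y)\ge0$ for every $j$ with $b_j=1$;
- **(B)** $L_{b,k'}(y)\ge0$ for every $k'<k$;
- **(C)** $-2\le L_{b,k}(y)\le-\frac18$.

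**Lemma 3.** *There is a subproblem $(SP_y)$ with $h(2\nu+4)+Q+1$ inequalities whose value $v$ is finite on $Y$ and has the following property. For each $(b,k)$ there are constants $\phi_0$ and $\phi_1>0$ such that*

$$v(y)\le\big(L_{b,k}(y)+\phi_0\big)/\phi_1\qquad(y\in Y), \tag{4.1}$$

*with equality whenever $y$ is at stage $(b,k)$.*

**Proof:** Put $\rho_j=4^{h-j}(Q+1)$, and let $M$ be a large number. The variables are a scalar $g\ge0$, vectors $u_j\in\mathbb R^\nu$, and scalars $e_j,g_j$. We maximize $-g$ subject to

$$u_0=w_\emptyset(y),\qquad e_0=1,\qquad g_0=g$$

and the following inequalities. For $j=1,\dots,h$ there is a group of type 0,

$$\begin{aligned}u_j&\le G_{j0}u_{j-1}+M^{-1}e_{j-1}\mathbf 1,\\ e_j&\le e_{j-1},\\ g_j&\le g_{j-1}+M^{-\rho_j}e_{j-1},\end{aligned}\tag{4.2}$$

and a group of type 1,

$$\begin{aligned}u_j&\le M^{-\rho_j}G_{j1}u_{j-1}+M^{\rho_j}g_{j-1}\mathbf 1,\\ e_j&\le M^{-\rho_j}e_{j-1}+M^{\rho_j}g_{j-1},\\ g_j&\le M^{2\rho_j}g_{j-1}.\end{aligned}\tag{4.3}$$

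The last inequalities are

$$f_ku_h+M^kg_h\ge0\qquad(k=1,\dots,Q). \tag{4.4}$$

The choice $u_j=G_{j0}u_{j-1}$, $e_j=1$, $g_j=g$ is feasible for large $g$. Thus $v$ is finite.

*The inequality (4.1).* Fix $(b,k)$. Define $\bar u_j,\bar e_j,\bar g_j$ by taking equality in the group of type $b_j$ at every layer $j$. All coefficients on the right of (4.2) and (4.3) are nonnegative. By induction, every feasible solution with the same $y$ and $g$ satisfies $(u_j,e_j,g_j)\le(\bar u_j,\bar e_j,\bar g_j)$.

Put $K_j=M^{-(b_1\rho_1+\dots+b_j\rho_j)}$, with $K_0=1$. Then

$$\bar u_j=K_j\big(w_{b_1\cdots b_j}(y)+p_j\big).$$

Here $p_j$, $\bar e_j$ and $\bar g_j$ are affine in $g$, have nonnegative coefficients, and do not depend on $y$. The coefficient of $g$ in $\bar g_j$ is positive. Row $k$ of (4.4) therefore implies

$$L_{b,k}(y)+\phi_0+\phi_1g\ge0,\qquad\text{where }\ \phi_0+\phi_1g=f_kp_h+M^k\bar g_h/K_h \tag{4.5}$$

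and $\phi_1>0$. This proves (4.1).

*Equality.* Let $y$ be at stage $(b,k)$. We find $g$ for which the barred variables are feasible and (4.5) is an equation. Define

$$\omega_h=k,\qquad\omega_{j-1}=\omega_j+3b_j\rho_j .$$

Then $1\le\omega_j\le\rho_j-1$ for all $j$. Take $g=\gamma M^{-\omega_0}$ with $\frac1{16}\le\gamma\le3$. All estimates below are for $M\to\infty$ and are uniform in $y$, $\gamma$, $b$ and $k$.

We show by induction that both groups hold at layer $j$ and that

$$p_j=o(1),\qquad\bar e_j=K_j(1+o(1)),\qquad\bar g_j=K_jM^{-\omega_j}(\gamma+o(1)). \tag{4.6}$$

For $j=0$, (4.6) is immediate.

Suppose $b_j=0$. Then $K_j=K_{j-1}$ and $\omega_j=\omega_{j-1}<\rho_j$, so (4.2) gives (4.6). The ratio $M^{\rho_j}\bar g_{j-1}/K_j$ tends to infinity, while the other terms in the first two lines of (4.3) are $O(K_j)$. Those lines therefore hold. The third holds because $\bar g_j=(1+o(1))\bar g_{j-1}$.

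Suppose $b_j=1$. Then $K_j=M^{-\rho_j}K_{j-1}$, and

$$M^{\rho_j}\bar g_{j-1}=K_jM^{-\rho_j-\omega_j}(\gamma+o(1)),\qquad M^{2\rho_j}\bar g_{j-1}=K_jM^{-\omega_j}(\gamma+o(1)).$$

So (4.3) gives (4.6). We check the three lines of (4.2).

- By (A) and $p_{j-1}\ge0$, we have $G_{j0}\bar u_{j-1}\ge0$. The right side of the first line is thus at least $M^{-1}K_{j-1}(1+o(1))$. Its left side is $O(M^{-\rho_j}K_{j-1})$, and $\rho_j\ge2$.
- The second line holds since $K_j=o(K_{j-1})$.
- In the third line, the left side is $o(K_j)$ and the right side is at least $K_j(1+o(1))$.

This completes the induction.

After division by $K_h$, the left side of row $k'$ of (4.4) is

$$L_{b,k'}(y)+f_{k'}p_h+M^{k'-k}(\gamma+o(1)).$$

For $k'<k$ all three terms are nonnegative, by (B). For $k'>k$ the expression tends to infinity. For $k'=k$ it equals $L_{b,k}(y)+\gamma+o(1)$. By (C) this is negative at $\gamma=\frac1{16}$ and positive at $\gamma=3$. It is continuous in $\gamma$, so it vanishes somewhere between. The resulting $g$ is feasible and gives equality in (4.5).

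By uniformity, one sufficiently large $M$ serves for all stages and all $y$. Q.E.D.

## 5. Application: a hard problem in Benders form

**Theorem 3.** *For every integer $h\ge1$ there are a problem $(P)$ of size $370h^2$, with $36h+4$ variables $y$ and $\delta\le35h^{3/2}$, and a starting point, with the following property. For every fixed $\beta\in[1,\frac54]$, exact BOXSTEP uses at least $2^h$ boxes, with or without line search. Each of the first $2^h$ local problems has a unique solution.*

The idea is that a linear function, however small its coefficients, moves every variable it contains to an end of its range in the box. A cut can therefore use very small coefficients to prepare variables for later cuts. We divide the variables into two banks. One bank supplies violated cuts while the other is moved to the next value of a binary counter, and then they exchange roles.

**Proof:** Put $R=16h$ and $q=R+2$.

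*Variables.* Bank $p\in\{0,1\}$ consists of two **registers** $a^{p,0},a^{p,1}\in[0,R]^h$ and $q$ **timers** $s^{p,1},\dots,s^{p,q}\in[0,2]$. The second index of a register is read modulo 2.

Let $Y$ be the product of these intervals. Then $n=4h+2q=36h+4$ and $\delta^2=4hR^2+8q\le1168h^3$. At the starting point, the timers of bank 1 equal 1 and all other variables equal 0.

*Cuts.* We identify a binary word with the integer it represents, most significant digit first. For a word $\pi$ of length $j$, the word $\pi+1$ is taken modulo $2^j$. For a register $a$, put

$$d_\pi(a)=\sum_{i\le j}|a_i-R\pi_i|,\qquad\bar d_\pi(a)=jR-d_\pi(a).$$

Both functions are affine and nonnegative on $Y$. Put

$$\ell^{p,k}_\pi=s^{p,k}+\frac2R\,d_\pi(a^{p,k})-\frac74 .$$

A **tick** is a triple $(b,p,k)$ with $b\in\{0,1\}^h$, $p\in\{0,1\}$ and $1\le k\le q$. Ticks are ordered lexicographically. The cut of a tick is

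$$L_{b,p,k}=\ell^{p,k}_b+\frac{H_{b,p,k}}{8(3hR+4q)},$$

where

$$\begin{aligned}H_{b,p,k}={}&\bar d_b(a^{p,k+1})+\sum_{i<k}s^{p,i}+\sum_{i>k}(2-s^{p,i})\\&+\bar d_{b+p}(a^{1-p,0})+\bar d_{b+p}(a^{1-p,1})+\sum_{i=1}^q\psi_k(s^{1-p,i}).\end{aligned}$$

Here $\psi_k(s)=s$ for $k\le R$, and $\psi_k(s)=2-s$ for $k>R$. The second term of $L_{b,p,k}$ lies in $[0,\frac18]$ on $Y$. Each variable occurs in exactly one of $\ell_b^{p,k}$ and $H_{b,p,k}$, with a nonzero coefficient.

*The cuts have the form of Section 4.* Let $w_\pi$ list the following functions:

1. $a_i$ and $R-a_i$ for each register coordinate, and $s$ and $2-s$ for each timer;
2. the $2q$ functions $\ell^{p,k}_\pi$;
3. $\bar d_\pi(a)$ and $\bar d_{\pi+1}(a)$ for each of the four registers.

Thus $\nu=2n+2q+8=104h+20$. Appending the $j$th digit to $\pi$ adds $a_j$ or $R-a_j$ to each of $d_\pi(a)$ and $\bar d_\pi(a)$. Also

$$(\pi0)+1=\pi1,\qquad(\pi1)+1=(\pi+1)0 .$$

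Hence $w_{\pi0}$ and $w_{\pi1}$ are obtained from $w_\pi$ by nonnegative matrices that depend only on $j$ and the appended digit. Each $L_{b,p,k}$ is a nonnegative combination of the entries of $w_b$, with weights independent of $b$.

Apply Lemma 3 with $Q=2q$, numbering the pairs $(p,k)$ in order. Including the $2n$ bounds on $y$, the number of inequalities is

$$208h^2+148h+13\le370h^2 .$$

*The path.* Fix $\beta\in[1,\frac54]$. Run through the ticks with $b\le2^h-2$. At each tick, move every variable by $\beta$ in the direction of its coefficient in $L_{b,p,k}$, stopping at its bound if necessary. The new point is the unique maximizer of $L_{b,p,k}$ over the intersection of $Y$ with the current box.

We claim that after tick $(b,p,k)$ the following hold.

- **(i)** In bank $p$, every coordinate of $a^{p,k}$ is at distance $\beta$ from that of $Rb$, and $a^{p,k+1}=Rb$. The timer $s^{p,i}$ equals $2$, $\beta$ or $0$ according as $i<k$, $i=k$ or $i>k$.
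- **(ii)** In bank $1-p$, all timers equal 2 if $k\le R$. Both registers equal $R(b+p)$ if $k\ge R$. All timers equal 0 if $k=q$.

We argue by induction. Before tick $(b,p,1)$, both registers of bank $p$ equal $Rb$ and its timers equal 0. This follows from (ii) at the preceding tick, or from the starting point. Tick $k$ moves $a^{p,k}$ away from $Rb$ and returns the other register to $Rb$. It raises timers $1,\dots,k$ and holds the rest at 0. Since $1\le\beta<2$, this gives (i).

Before tick $(b,p,1)$, the timers of bank $1-p$ are all at least 1. They reach 2 at the first tick and stay there through tick $R$. The last two ticks lower them to 0. The registers of this bank move toward $R(b+p)$ throughout, and $R$ ticks suffice to reach it. This gives (ii).

*After each tick, the point is at the stage of that tick.* For (C), statement (i) gives

$$-\frac74\le L_{b,p,k}\le\beta+\frac{2h\beta}{R}-\frac74+\frac18\le-\frac7{32}.$$

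For (B), consider an earlier tick $(b,p',k')$ with the same $b$. If $p'=p$, or if $k\le R$, then $s^{p',k'}=2$. Otherwise $p'=0$, $p=1$ and $a^{p',k'}=R(b+1)$, so that $d_b(a^{p',k'})\ge R$. In either case $L_{b,p',k'}\ge\ell_b^{p',k'}\ge\frac14$.

For (A), let $b_j=1$ and $\pi=b_1\cdots b_{j-1}0$. Only the entries $\ell^{p',k'}_\pi$ of $w_\pi$ can be negative on $Y$, and such an entry is positive if its timer equals 2. If the timer does not equal 2, then (i) and (ii) put its register within $\beta$ of $Rb$ or of $R(b+1)$ in every coordinate. Both $b$ and $b+1$ exceed every word that begins with $\pi$. Hence $d_\pi\ge R-\beta$ for that register, and

$$\ell_\pi^{p',k'}\ge\frac2R\Big(R-\frac54\Big)-\frac74>0 .$$

*BOXSTEP follows the path.* By Lemma 3, $v$ is bounded above on $Y$ by an increasing affine function of $L_{b,p,k}$, with equality at the new point. The new point uniquely maximizes $L_{b,p,k}$ over the local feasible set, so it also uniquely maximizes $v$ there. It differs from the center of the box. Therefore $v$ strictly increases, and Step 3 does not stop the method.

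At every tick some timer rises to its upper bound. It is $s^{p,k-1}$ if $k>1$, and $s^{1-p,q}$ if $k=1$. Thus every $\theta>1$ is infeasible in the line search, and the line search changes nothing.

The path has $2q(2^h-1)\ge2^h$ ticks. Q.E.D.

## 6. Application: explicit programs and other box sizes

We first combine the two bounds. Let $B(m)$ be the largest number of boxes used by exact BOXSTEP, over all problems of size $m$, all starting points, and all box sizes with $\lambda\ge1/m$.

**Corollary 1.** *For $m\ge370$,*

$$2^{\lfloor\sqrt{m/370}\rfloor}\le B(m)\le(24m^2)^{31\sqrt m}.$$

**Proof:** The upper bound is Theorem 2. For the lower bound, use Theorem 3 with $h=\lfloor\sqrt{m/370}\rfloor$ and $\beta=1$. Then $1/\lambda\le35h^{3/2}\le m$. Q.E.D.

The path in Theorem 3 also contains a chain of length $2^{\Omega(\sqrt m)}$ with $\lambda\ge1/m$. So the power $\sqrt m$ in Theorem 1 cannot be replaced by a smaller power of $m$.

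On the same problem, the Euclidean ball inscribed in the box reaches an optimum in $O(h^3)$ steps, by [5]. The box contains the ball and does at least as well from any given center, yet it needs $2^h$ steps.

The lower bound does not depend on leaving some variables outside the box.

**Corollary 2.** *For every $h\ge1$ there are a linear objective, a polytope defined by $O(h^2)$ inequalities with diameter at most $36h^{3/2}$, and a starting point, for which the following holds. With the box imposed on all variables and any fixed $\beta\in[1,\frac54]$, every run of exact BOXSTEP uses at least $2^h$ boxes, with or without line search.*

**Proof:** In the problem of Theorem 3, triangulate $Y$ so that $v$ is affine on each simplex. Interpolating optimal solutions of $(SP_y)$ at the vertices gives optimal solutions that are bounded uniformly in $y$. We may therefore add bounds on the $O(h^2)$ variables of $(SP_y)$ without changing $v$.

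Rescale those variables so that together they range over a set of diameter at most 1. Now treat them as part of the boxed vector, and start from any feasible point over $y^1$. Their box constraints are redundant, since $\beta\ge1$. Hence the $y$-part of every local solution follows the path of Theorem 3, and the same timers block the line search. Q.E.D.

The experiments in [8] choose $\beta$ separately for each problem. At the cost of a larger program, we can defeat every fixed choice below an inverse polynomial fraction of the diameter.

**Corollary 3.** *For every $h\ge1$ there are a problem of size $O(h^3)$ with $\delta\le60h^{3/2}$, and a starting point, such that exact BOXSTEP without line search uses at least $2^h$ boxes for every fixed $\beta\in(0,\frac54]$.*

**Proof:** Take copies of the problem in Theorem 3, with $Y$ and the starting point scaled by $(4/5)^j$ for $j=0,\dots,4h$. Form the product of the feasible sets and add the objectives. The diameter is at most $\frac53\cdot35h^{3/2}$, and each local problem separates over the copies.

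If $(4/5)^{4h}\le\beta\le\frac54$, then $(5/4)^j\beta\in[1,\frac54]$ for some $j$. Copy $j$ then improves strictly for $2^h$ boxes, while no other copy gets worse.

Otherwise $\beta<2^{-h}$. In copy 0, the box of size 1 at the starting point contains no optimal point. The method must therefore travel more than 1 in the maximum norm, which takes more than $2^h$ boxes. Q.E.D.

## 7. Conclusion

The finite termination theorem of [8] can be made quantitative for linear programs without reference to their coefficients. For exact local solutions and $\lambda\ge1/m$, the worst-case number of boxes is $\exp(m^{1/2+o(1)})$. In particular, no polynomial in $m$ and $1/\lambda$ bounds it.

These results count boxes. Each local problem is itself a linear program, so the upper bound is not a bound on arithmetic operations or on evaluations of $(SP_y)$. The lower bound concerns zero tolerance and data of exponential length, and it does not conflict with the computational results in [8]. Several questions remain.

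**The logarithm:** The bounds on $\log B(m)$ differ by a factor of order $\log m$. We do not know which is closer to the truth.

**Wider boxes:** In Theorem 3, $\beta$ is a fraction of order $1/\sqrt m$ of the longest side of $Y$. We have not determined the worst case when that fraction is constant.

**Changing box sizes:** Theorem 2 allows any sizes bounded below by $\beta$, but our lower bounds keep the size fixed during a run. They do not cover adaptive rules.

**Semidefinite programs:** Lemma 2 rescales the constraints one at a time. It is not clear whether the level sets of a semidefinite program obey a similar subexponential bound.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018); arXiv:1708.01544.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

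[3] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," *STOC* 2022; arXiv:2201.02186.

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle," *NeurIPS* 2020.

[5] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, "The ball-proximal (='broximal') point method: a new algorithm, convergence theory, and applications," arXiv:2502.02002.

[6] K. Gruntkowska and P. Richtárik, "Non-Euclidean broximal point method: a blueprint for geometry-aware optimization," arXiv:2510.00823.

[7] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49 (1952).

[8] W. W. Hogan, R. E. Marsten and J. W. Blankenship, "The BOXSTEP method for large scale optimization," Working Paper 660-73, Sloan School of Management, M.I.T., revised December 1973.

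[9] P. Richtárik and H. Li, "A sharper theory of ball-proximal optimization: convergence and radius selection," arXiv:2609.35147.

[10] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996).
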